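# Scalar Goal Programming: Lower Bounds and Subexponential Models for Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many scalar goals, aggregated by an arbitrary monotone norm, are needed to approximate a given norm on all of $\mathbb R^n$ within a constant factor greater than one. For linear programming models, and for models without auxiliary variables, the worst case is known to be exponential in $n$.

We show that a monotone norm and auxiliary variables together break this barrier: $\exp(O((n\ln n)^{2/3}))$ goals always suffice. On the other hand, some norms require $\exp(\Omega(\sqrt n))$ goals. The lower bound rests on hypercontractivity with an imaginary parameter. Without auxiliary variables, we prove that the worst-case factor attainable with $m\ge 9n^{10}$ goals has exact order $1+\sqrt{n/\ln m}$.

**Keywords:** Goal Programming, Monotone norms, Extended formulations, Unconditional bases, Hypercontractivity.

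## 1 Introduction

### 1.1 Goal models

In classical Goal Programming, linear criteria are compared with target intervals and the deviations are aggregated by a monotone norm. Carrizosa and Fliege [4] replace this by the problem

$$\inf_{x\in K}\ \gamma(Ax+a)+d^\top x, \tag{P}$$

where $\gamma$ is an arbitrary gauge. They dualize monotone compositions of simpler gauges in their Lemma 6, and build interior-point barriers for them in their Example 13. One may hope that such compositions already capture every $\gamma$, at least approximately. We study the price of this reduction when $\gamma$ is a norm.

A *goal model of size $m$* on $\mathbb R^n$ is a function

$$\varphi(x)=\inf_{z\in\mathbb R^l}\Gamma\big(d_1(x,z),\dots,d_m(x,z)\big),\qquad d_j(x,z)=\operatorname{dist}\big(c_j^\top(x,z),\,T_j\big). \tag{1}$$

Here each $T_j$ is a nonempty closed interval, possibly unbounded, and $\Gamma$ is any norm on $\mathbb R^m$ that is monotone on $\mathbb R^m_+$. The number $l$ of *auxiliary variables* is unrestricted, and the model is *direct* if $l=0$. It is a *$D$-model* of the norm $\gamma$ if

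$$\gamma(x)\le\varphi(x)\le D\gamma(x)\qquad\text{for all }x\in\mathbb R^n .$$

Polyhedral constraints can be counted as goals (Property 1). We count only goals, and place no limit on the cost of evaluating $\Gamma$.

### 1.2 Results and earlier work

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. Our two main results are the following.

- For every $m\ge n$ there is a norm on $\mathbb R^n$ whose $D$-models of size $m$ all have $D\ge c\sqrt n/\ln m$ (Theorem 11).
- For $0<\varepsilon\le1$, every norm on $\mathbb R^n$ has a $(1+\varepsilon)$-model of size at most $\exp(C(n\ln n/\varepsilon)^{2/3})$ (Theorem 13).

For fixed $D>1$, the worst-case sizes compare as follows.

| | Direct models | With auxiliary variables |
|---|---|---|
| $\Gamma=l_\infty$ | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ [13] |
| $\Gamma$ arbitrary | $e^{\Theta(n)}$ [7] | between $e^{\Omega(\sqrt n)}$ and $e^{O((n\ln n)^{2/3})}$ (this paper) |

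For $\Gamma=l_\infty$, a model is a linear extended formulation. Litvak, Rudelson and Tomczak-Jaegermann [13] proved the exponential lower bound for these by counting. That count does not extend to arbitrary $\Gamma$, since unconditional norms already have doubly exponential metric entropy (Rudelson [16]).

When all targets are $\{0\}$, a direct model is a subspace of a space with a 1-unconditional basis, and a general model is a quotient of such a subspace. The classical obstructions to unconditional structure are due to Gordon and Lewis [9] and Pisier [14]. Closest to our work is Theorem 21 of Figiel, Johnson and Schechtman [7]. It gives $n$-dimensional spaces that embed with bounded distortion in an unconditional space only if the latter has exponential dimension.

Theorem 5 below is a quantitative variant of their result, built on the same kind of example, and Theorem 8 shows that its dependence on $D$ is optimal. Barvinok's polytopes [2] attain the same order up to a logarithmic factor. For quotients of subspaces we know of no earlier subexponential construction, and of no lower bound comparable to Theorem 11.

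Section 2 translates goal models into factorizations of the inner product. Direct models are settled in Section 3. The general lower bound is proved in Section 4, and the subexponential models are constructed in Section 5.

## 2 Goal Models and their Properties

For vectors, $|w|$, $w_+$ and inequalities are meant componentwise. We write $B$ for the unit ball of $\gamma$, and $B^\circ$ for the unit ball of the dual norm $\gamma^\circ$. The size of a model can always be increased by adding zero goals.

**Property 1** *Suppose $r$ linear inequalities on $(x,z)$ are added to (1), and the resulting function is finite everywhere. Then it is a goal model of size $m+r$.*

**Proof:** By Hoffman's bound [10], the distance from $z$ to the feasible set for given $x$ is at most a constant, independent of $x$, times the sum of the violations. The objective in (1) is Lipschitz in $z$. Hence adding a large multiple of that sum is an exact penalty. Each violation is a deviation from a half-line. □

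**Definition 1** *A model is in* normal form *if*

$$\varphi(x)=\min_z\ \Gamma\big((Gx+G'z)_+\big) \tag{2}$$

*for some matrices $G,G'$.*

The minimum is attained. It is the minimum of the norm $\Gamma$ over the polyhedron $\{t\ge0: t\ge Gx+G'z\text{ for some }z\}$.

**Property 2** *If $\gamma$ has a $D$-model of size $m$, then it has a $D$-model in normal form of size $N=2m$. The latter is direct if the former is.*

**Proof:** Each $d_j$ is the sum of the positive parts of two affine functions, which may be zero. Aggregate these $2m$ parts by the norm $(s,t)\mapsto\Gamma(|s|+|t|)$. Dropping the constant terms changes $\varphi$ by a bounded amount and gives a positively homogeneous function $\varphi_0$. Thus $\varphi_0(x)=\lim_{\lambda\to\infty}\varphi(\lambda x)/\lambda$, which lies between $\gamma(x)$ and $D\gamma(x)$. □

With a model (2) we associate the primal and dual subspaces

$$W=\{(x,Gx+G'z):x\in\mathbb R^n,\ z\in\mathbb R^l\},\qquad W'=\{(y,u):G^\top u=y,\ G'^\top u=0\}.$$

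They satisfy

$$w^\top u=x^\top y\qquad\text{for all }(x,w)\in W,\ (y,u)\in W'. \tag{3}$$

**Property 3** *Let (2) be a $D$-model of $\gamma$. There are maps $w$ on $\mathbb R^n$ and $u$ on $B^\circ$ such that $(x,w(x))\in W$, $(y,u(y))\in W'$, and*

$$|w(x)|^\top|u(y)|\le3D\gamma(x).$$

**Proof:** Let $w(x)=Gx+G'z$ for an optimal $z$, and fix $y\in B^\circ$. The functional $Gx+G'z\mapsto y^\top x$ is well defined, because $Gx+G'z=0$ forces $\gamma(x)=0$. It is dominated by the sublinear function $v\mapsto\Gamma(v_+)$.

The Hahn–Banach theorem gives $u=u(y)$ with $(y,u)\in W'$ and $u^\top v\le\Gamma(v_+)$ for all $v$. Taking $v\le0$ shows that $u\ge0$. Therefore

$$u^\top|w(x)|=2u^\top w(x)_+-y^\top x\le(2D+1)\gamma(x)\le 3D\gamma(x).\qquad\square$$

The converse is an analogue of Yannakakis' factorization theorem [18].

**Property 4** *Suppose that $f:B\to\mathbb R^m$ and $h:B^\circ\to\mathbb R^m$ satisfy*

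$$f(x)^\top h(y)=x^\top y,\qquad |f(x)|^\top|h(y)|\le D$$

*for all $x\in B$ and $y\in B^\circ$. Then $\gamma$ has a $D$-model of size at most $m$, with all targets equal to $\{0\}$.*

**Proof:** Delete the indices $j$ for which $f_j$ or $h_j$ vanishes identically. The remaining $h_j$ are bounded, so $\Gamma(w)=\sup_{y\in B^\circ}|w|^\top|h(y)|$ is a monotone norm.

The span of $\{(x,f(x)):x\in B\}$ projects onto $\mathbb R^n$, so it has the form $\{(x,Gx+G'z)\}$. By linearity, each $(x,w)$ in this span satisfies $w^\top h(y)=x^\top y$, whence $\Gamma(w)\ge\gamma(x)$. Also $\Gamma(f(x))\le D$ on $B$. So $\inf_z\Gamma(|Gx+G'z|)$ is a $D$-model. □

## 3 Models without Auxiliary Variables

We use Kashin's theorem [11]: there is an absolute $\kappa>0$ such that, for every $n$, some orthogonal matrix $U$ satisfies

$$\|a\|_1+\|Ua\|_1\ge\kappa\sqrt n\,\|a\|_2\qquad\text{for all }a\in\mathbb R^n.$$

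**Theorem 5** *There is a norm on $\mathbb R^n$ such that every direct $D$-model of it, of any size $m\ge2$, has $D\ge c\sqrt{n/\ln m}$.*

**Proof:** Let $b_1,\dots,b_{2n}$ be the coordinate vectors and the rows of $U$, and let $B=\operatorname{conv}\{\pm b_i\}$. By Property 2, a direct model gives

$$\gamma(x)\le\Gamma(|Gx|)\le\Gamma((Gx)_+)+\Gamma((-Gx)_+)\le2D\gamma(x),$$

where $G$ has $N=2m$ rows. Let $\rho\in\mathbb R^N$ list the Euclidean norms of these rows. Kashin's inequality says that $\kappa\sqrt n\,\rho\le\sum_i|Gb_i|$. Hence $\Gamma(\rho)\le4D\sqrt n/\kappa$.

Let $\theta$ be a standard Gaussian vector. With probability at least $3/4$,

$$|G\theta|\le\sqrt{2\ln(8N)}\,\rho .$$

The body $B$ is covered by the $\binom{2n}{n}$ cross-polytopes spanned by $n$ of the $b_i$, each of volume at most $2^n/n!$. So $\operatorname{vol}B\le(8e/n)^n$, and

$$\Pr\big(\gamma(\theta)\le n/20\big)\le\Big(\frac{8e}{20\sqrt{2\pi}}\Big)^n<\frac12 .$$

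Some $\theta$ therefore satisfies $n/20<\Gamma(|G\theta|)\le4D\sqrt{2n\ln(8N)}/\kappa$. □

**Remark 6** This norm equals $\min\{\|\lambda\|_1:\sum_i\lambda_ib_i=x\}$. With auxiliary variables it has an exact model of size $2n$, so Section 4 needs a different example.

Our upper bounds use an unbiased quantization of the Euclidean ball. It combines the sketch of Alon, Matias and Szegedy [1] with *unbiased rounding*, in which a number is replaced by one of its two neighbours on a grid so that the mean is preserved. On a grid of mesh $\delta$ the variance is at most $\delta^2/4$.

**Lemma 7** *For every integer $k\ge1$ there is a set $Q\subset\mathbb R^n$ of at most $3n^5 16^k$ points with the following property. For each $v$ with $\|v\|_2\le1$ there is a random vector $\xi_v\in Q$ with*

$$\mathbb E\,\xi_v=v,\qquad \operatorname{Var}(x^\top\xi_v)\le\frac4k\|x\|_2^2\quad\text{for all }x .$$

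**Proof:** Let $R$ be a $k\times n$ matrix of independent uniform signs, and let $S=R^\top R$. Expanding fourth moments gives

$$\mathbb ES=kI,\qquad\operatorname{Var}(x^\top Sv)\le2k\|x\|_2^2\|v\|_2^2$$

for all $x,v$. By Cauchy–Schwarz it follows that

$$\mathbb E\,(v^\top Sv)(x^\top Sx)\le3k^2\|x\|_2^2\|v\|_2^2 .$$

These relations involve only the mean of $(S,S\otimes S)$. By Carathéodory's theorem, they persist for a distribution of $R$ supported on at most $n^4+n^2+1\le3n^4$ sign matrices. We use this distribution.

Given $v$ and $R$, let $t$ be the least positive integer with $\|Rv\|_2\le t\sqrt k$. Then $t\le n$ and $t^2\le2+2v^\top Sv/k$. Round the coordinates of $Rv/t$ to integers, independently and without bias, to obtain $q$. Put $\xi_v=(t/k)R^\top q$.

Since $\|q\|_1\le2k$, the vector $q$ ranges over a fixed set of at most $2^k\binom{3k}{k}\le16^k$ points. This gives the bound on $Q$. Moreover, $\mathbb E(\xi_v\mid R)=Sv/k$, so $\mathbb E\xi_v=v$ and

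$$\operatorname{Var}(x^\top\xi_v)\le\frac{\operatorname{Var}(x^\top Sv)}{k^2}+\frac{\mathbb E\,t^2x^\top Sx}{4k^2}\le\Big(\frac2k+\frac2k\Big)\|x\|_2^2.\qquad\square$$

**Theorem 8** *For every integer $k\ge1$, every norm on $\mathbb R^n$ has a direct $(1+2\sqrt{n/k})$-model of size at most $3n^516^k$. Consequently, for $m\ge9n^{10}$, the worst-case factor of direct models of size $m$ has order $1+\sqrt{n/\ln m}$.*

**Proof:** By John's theorem we may choose coordinates with $\gamma(x)\le\|x\|_2\le\sqrt n\,\gamma(x)$. Then $B^\circ$ lies in the Euclidean unit ball. Put

$$\varphi(x)=\sup_{y\in B^\circ}\mathbb E|x^\top\xi_y|=\sup_{y\in B^\circ}\sum_{q\in Q}\Pr(\xi_y=q)\,|q^\top x| .$$

This is a direct model, with one goal for each $q\in Q$ that is used with positive probability. Lemma 7 gives $\gamma(x)\le\varphi(x)\le\gamma(x)+2\|x\|_2/\sqrt k$.

For the last assertion, take $k=\lfloor\ln m/\ln256\rfloor$ and use Theorem 5. □

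## 4 A Lower Bound for General Models

Let $\Omega=\{-1,1\}^n$ carry the uniform measure. The hard norm will be defined by a small random sample from $\Omega$. A model of this norm gives control only at sampled points, so we first extend that control to all of $\Omega$. Fourier analysis then applies.

Fix $N\ge n$. Let $\mathcal P$ be the class of seminorms

$$P(x)=\min_{z\in\mathbb R^N}\|Gx+G'z\|_1,\qquad G\in\mathbb R^{N\times n},\ G'\in\mathbb R^{N\times N}.$$

**Definition 2** *A list $x_1,\dots,x_M\in\Omega$ is* representative *if*

$$\|P\|_{L_2(\Omega)}\le\frac{68}M\sum_{i=1}^MP(x_i)\qquad\text{for all }P\in\mathcal P .$$

We need two known results.

- *Warren's bound* [17], in the form given in [8]: $s\ge\ell$ polynomials of degree at most $d$ in $\ell$ real variables take at most $(8eds/\ell)^\ell$ sign vectors in $\{-,0,+\}^s$.
- *The Khinchin–Kahane inequality* [12]: every seminorm $P$ satisfies $\mathbb EP^2\le2(\mathbb EP)^2$ on $\Omega$.

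**Lemma 9** *For $M=\lceil CN^3\rceil$ with $C$ large enough, a list of $M$ independent uniform points of $\Omega$ is representative with probability at least $3/4$.*

**Proof:** Let $\mathcal T$ be the family of sets $\{x\in\Omega:P(x)\le1\}$ with $P\in\mathcal P$. We first count its members, as in [8].

The condition $P(x)\le1$ means that the system

$$-t\le Gx+G'z\le t,\qquad\textstyle\sum_jt_j\le1$$

has a solution $(z,t)$. Its augmented matrix is square of order $2N+1$. Its entries are affine in the $\ell\le2N^2$ entries of $(G,G')$.

By Farkas' lemma, the system is unsolvable exactly when some minimal dependent set of coefficient rows has a positive dependence that makes the right-hand side negative. By Cramer's rule, this is decided by the signs of the minors of the augmented matrix. So a member of $\mathcal T$ is determined by the signs of $2^n4^{2N+1}$ polynomials of degree at most $2N+1$. Warren's bound gives $|\mathcal T|\le\exp(C'N^3)$ with $C'$ absolute.

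By Hoeffding's inequality, the following holds with probability at least $1-|\mathcal T|e^{-M/128}\ge3/4$: the sample frequency of every member of $\mathcal T$ exceeds its measure by at most $1/16$.

Assume this event. Let $P\in\mathcal P$ be nonzero, and let $a>\frac1M\sum_iP(x_i)$. The set $\{P\le16a\}$ belongs to $\mathcal T$ and has sample frequency at least $15/16$. So its measure is at least $7/8$. The Paley–Zygmund and Khinchin–Kahane inequalities give $\Pr(P>\mathbb EP/3)\ge2/9>1/8$. The two sets therefore meet. Hence $\mathbb EP\le48a$ and $\|P\|_{L_2}\le48\sqrt2\,a\le68a$. □

From now on put

$$p=1+\frac1{\ln(2N)}\in(1,2].$$

**Lemma 10** *Let $x_1,\dots,x_M$ be representative. Let $V\subseteq\mathbb R^n\times\mathbb R^N$ be a linear subspace that projects onto $\mathbb R^n$, and let $(x_i,w_i)\in V$ for all $i$. Suppose that $\alpha\in\mathbb R^N$ is strictly positive and $\alpha\ge\frac1M\sum_i|w_i|$. Then for every $\beta\in\mathbb R^N_+$ there is $f:\Omega\to\mathbb R^N$ with $(x,f(x))\in V$ for all $x\in\Omega$, and*

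$$\sum_j\beta_j\|f_j\|_{L_p}\le370\,\alpha^\top\beta .$$

**Proof:** We may assume $\beta\ne0$. Define a probability vector and a seminorm by

$$\pi_j=\frac12\Big(\frac{\alpha_j\beta_j}{\alpha^\top\beta}+\frac1N\Big),\qquad P(x)=\min\Big\{\sum_j\pi_j\frac{|w_j|}{\alpha_j}:(x,w)\in V\Big\}.$$

Then $P\in\mathcal P$, and its sample mean is at most $1$. So $\|P\|_{L_p}\le\|P\|_{L_2}\le68$.

Let $f(x)$ attain the minimum, and put $v_j=|f_j|/\alpha_j$. Since $\pi_j\ge1/(2N)$, we have $v_j\le2NP$. Therefore, pointwise,

$$\sum_j\pi_jv_j^p\le(2N)^{p-1}P^p=eP^p .$$

Jensen's inequality gives

$$\sum_j\pi_j\|v_j\|_{L_p}\le\Big(\sum_j\pi_j\,\mathbb Ev_j^p\Big)^{1/p}\le68e .$$

Finally, $\alpha_j\beta_j\le2(\alpha^\top\beta)\pi_j$ and $136e<370$. □

For a function $F=\sum_S\hat F(S)\prod_{i\in S}x_i$ on $\Omega$, let $T_\omega F$ have coefficients $\omega^{|S|}\hat F(S)$. Beckner's two-point inequality and its tensorization [3] state that

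$$\|T_\omega F\|_{L_{p/(p-1)}}\le\|F\|_{L_p}\qquad\text{for }1<p\le2,\quad\omega=\mathrm i\sqrt{p-1}. \tag{4}$$

**Theorem 11** *For all $m\ge n$ there is a polyhedral norm on $\mathbb R^n$, with $O(m^3)$ facets, such that each of its $D$-models of size $m$ has*

$$D\ge c\,\frac{\sqrt n}{\ln m}.$$

**Proof:** Take $N=2m$, and $M$ as in Lemma 9. Draw two independent lists $x_1,\dots,x_M$ and $y_1,\dots,y_M$ from $\Omega$. By Lemma 9 and Hoeffding's inequality, with probability at least $1/4$ both are representative and

$$\max_{i,i'}|x_i^\top y_{i'}|\le\Lambda:=\sqrt{2n\ln(8M^2)} .$$

Fix such lists and define

$$\gamma(x)=\max_i|y_i^\top x| .$$

This is a norm. Indeed, if $\gamma(a)=0$, then the seminorm $x\mapsto|a^\top x|$ in $\mathcal P$ vanishes on a representative list, so $a=0$. Clearly $y_i\in B^\circ$ and $\gamma(x_i)\le\Lambda$.

Given a $D$-model of size $m$, put it in normal form and apply Property 3. Both $W$ and $W'$ project onto $\mathbb R^n$, and $|w(x_i)|^\top|u(y_{i'})|\le3D\Lambda$ for all $i,i'$. By averaging, we can choose strictly positive vectors $\alpha,\beta$ with

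$$\alpha\ge\frac1M\sum_i|w(x_i)|,\qquad\beta\ge\frac1M\sum_i|u(y_i)|,\qquad\alpha^\top\beta\le4D\Lambda .$$

Lemma 10, applied to $W$ and the first list, gives $f$ with $\sum_j\beta_j\|f_j\|_{L_p}\le370\,\alpha^\top\beta$.

Apply the lemma again to $W'$ and the second list. This time use $\beta$ in place of $\alpha$, and $(\|f_j\|_{L_p})_j$ in place of $\beta$. We obtain $h:\Omega\to\mathbb R^N$ with $(y,h(y))\in W'$ and

$$\sum_j\|f_j\|_{L_p}\|h_j\|_{L_p}\le4\cdot370^2D\Lambda. \tag{5}$$

By (3), the identity $\sum_jf_j(x)h_j(y)=x^\top y$ holds on all of $\Omega\times\Omega$. Comparing Fourier coefficients gives

$$\sum_j\hat f_j(S)\hat h_j(S)=\begin{cases}1&\text{if }|S|=1,\\0&\text{otherwise.}\end{cases}$$

Multiplying by $\omega^{|S|}$ and summing over $S$, we get $\sum_j\mathbb E[(T_\omega f_j)h_j]=n\omega$. Take $\omega=\mathrm i\sqrt{p-1}$. Hölder's inequality, (4) and (5) yield

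$$\frac n{\sqrt{\ln(2N)}}\le\sum_j\|f_j\|_{L_p}\|h_j\|_{L_p}\le4\cdot370^2D\Lambda .$$

Since $\Lambda\le C\sqrt{n\ln m}$, the result follows. □

**Remark 12** Real hypercontractivity is an established tool for linear extended formulations; see, e.g., [6]. Here it would allow only $|\omega|=p-1$, and would give $D\ge c\sqrt n/(\ln m)^{3/2}$. The imaginary parameter is usable because (3) is an exact identity, so that all other Fourier levels cancel.

## 5 Models of Subexponential Size

Let $g$ be a standard Gaussian vector. We use two results from Chapters 2, 3 and 5 of [15].

- By the theorems of Figiel–Tomczak-Jaegermann and Pisier, every norm on $\mathbb R^n$ satisfies $\mathbb E\gamma(g)\cdot\mathbb E\gamma^\circ(g)\le Cn\ln n$ after a suitable linear change of variables.
- By Sudakov's inequality, a subset of $B$ with mutual Euclidean distances at least $r$ has at most $\exp(C(\mathbb E\gamma^\circ(g)/r)^2)$ points.

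The construction can be read as a protocol that computes $x^\top y$ in expectation, in the spirit of [5]. The holder of $y$ announces a nearby point of a net. The holder of $x$ then replies with a quantized version of $x$ and one correcting number.

**Theorem 13** *For $0<\varepsilon\le1$, every norm on $\mathbb R^n$ has a $(1+\varepsilon)$-model, with all targets equal to $\{0\}$, of size at most*

$$\exp\big(C(n\ln n/\varepsilon)^{2/3}\big).$$

**Proof:** Choose coordinates as above, and let $k\ge1$ be an integer. Maximal separated sets give nets $X\subset B$ and $Y\subset B^\circ$, each of at most $e^k$ points, whose Euclidean covering radii are at most

$$r=\frac{C\,\mathbb E\gamma^\circ(g)}{\sqrt k}\qquad\text{and}\qquad r'=\frac{C\,\mathbb E\gamma(g)}{\sqrt k},$$

respectively. Thus $rr'\le C_0n\ln n/k$ for an absolute $C_0\ge1$. We take $k=\lceil(4C_0n\ln n/\varepsilon)^{2/3}\rceil$, so that $2rr'/\sqrt k\le\varepsilon/2$.

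For $x\in B$ and $y\in B^\circ$, choose $a(x)\in X$ within distance $r$ of $x$, and $b(y)\in Y$ within distance $r'$ of $y$. Let $\xi(x)\in Q$ be the random vector of Lemma 7 with mean $(x-a(x))/r$.

Let $\Sigma$ be the set of multiples of $\varepsilon$ in $[-1-\varepsilon,1+\varepsilon]$. For $b\in Y$, let $\sigma(x,b)\in\Sigma$ be an unbiased rounding of $x^\top b\in[-1,1]$, independent of $\xi(x)$.

For each index $j=(a,b,q,s)\in X\times Y\times Q\times\Sigma$, define

$$f_j(x)=\mathbf 1[a=a(x)]\ \Pr(\xi(x)=q)\ \Pr(\sigma(x,b)=s),$$

$$h_j(y)=\mathbf 1[b=b(y)]\ \big(s+(a+rq)^\top(y-b)\big).$$

Then $f(x)^\top h(y)=\mathbb EZ$ and $|f(x)|^\top|h(y)|=\mathbb E|Z|$, where

$$Z=\sigma(x,b(y))+\big(a(x)+r\xi(x)\big)^\top\big(y-b(y)\big).$$

The mean of $Z$ is $x^\top b(y)+x^\top(y-b(y))=x^\top y$. Its standard deviation is at most $\varepsilon/2+2rr'/\sqrt k\le\varepsilon$. Hence $\mathbb E|Z|\le1+\varepsilon$, and Property 4 applies.

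The number of indices is at most $e^{2k}\cdot3n^516^k\cdot5/\varepsilon\le e^{Ck}$. □

In the language of normed spaces, every $n$-dimensional space is $(1+\varepsilon)$-isomorphic to a quotient of a subspace of a 1-unconditional space of this dimension. Collecting the bounds gives the following.

**Corollary 14** *Fix $D>1$, and let $n$ be sufficiently large in terms of $D$. Let $m(n,D)$ be the least size that suffices for $D$-models of all norms on $\mathbb R^n$, and let $m_0(n,D)$ be the corresponding size for direct models. Then, with $C_D$ depending only on $D$,*

$$\frac{c\sqrt n}D\le\ln m(n,D)\le C_D(n\ln n)^{2/3},\qquad\frac{cn}{D^2}\le\ln m_0(n,D)\le\frac{Cn}{(D-1)^2}.$$

**Proof:** For the first lower bound, apply Theorem 11 with $m=\lfloor\exp(c\sqrt n/(2D))\rfloor\ge n$. The other bounds follow from Theorems 13, 5 and 8. □

### 5.1 Particular Cases

**Example 1** Consider the composite norms of [4, Lemma 6], with auxiliary variables allowed:

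$$\varphi(x)=\inf_z\Gamma\big(\gamma_1(A_1(x,z)),\dots,\gamma_m(A_m(x,z))\big).$$

Here the $A_j$ are linear, and each $\gamma_j$ is an arbitrary norm in dimension at most $k$. A $1/2$-net of the dual ball approximates $\gamma_j$ within a factor $2$ by a maximum of at most $5^k$ absolute values of linear forms. So a $D$-approximation of this type gives a $2D$-model of size $m5^k$.

For $m5^k\ge n$, Theorem 11 therefore provides a norm that forces

$$D\ge\frac{c\sqrt n}{k+\ln m}.$$

Without auxiliary variables, Theorem 5 forces $D\ge c\sqrt{n/(k+\ln m)}$. Nesting further monotone norms does not help, because their composition is again a monotone norm.

The barrier parameter given in [4, Example 13] is at least the number of blocks. For constant $D$ and blocks of dimension $o(\sqrt n)$, that route thus gives a parameter of at least $\exp(\Omega(\sqrt n))$ for some norms. □

**Example 2** Structured norms can be cheaper than the worst case. Let $\gamma$ be the spectral norm on $d\times d$ matrices, so that $n=d^2$. For unit vectors $u,v$, take independent $\xi_u,\xi_v$ from Lemma 7 in dimension $d$. Then $\xi_u^\top X\xi_v$ has mean $u^\top Xv$ and variance at most $(8/k+16d/k^2)\gamma(X)^2$.

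Hence $\sup_{u,v}\mathbb E|\xi_u^\top X\xi_v|$ is a direct $(1+\varepsilon)$-model once $k\ge C(\sqrt d/\varepsilon+\varepsilon^{-2})$. For fixed $\varepsilon$, its size is $\exp(O(n^{1/4}))$. □

## 6 Conclusions

Problem (P) cannot be reduced to classical Goal Programming by replacing its norm with a scalar goal model of polynomial size. With polynomially many goals, some norms lose a factor of order at least $\sqrt n/\ln n$. A factor $\sqrt n$ is always attained by the John ellipsoid.

The reduction is nevertheless possible at subexponential cost. For this, a general monotone norm and auxiliary variables are both needed.

For direct models the order of the worst-case factor is determined when $m\ge9n^{10}$. For general models a gap remains: we have not decided where the growth of $\ln m(n,D)$ lies between $n^{1/2}$ and $(n\ln n)^{2/3}$.

## References

[1] N. Alon, Y. Matias and M. Szegedy: The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences* 58: 137–147, 1999.

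[2] A. Barvinok: Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices* 2014: 4341–4356.

[3] W. Beckner: Inequalities in Fourier analysis. *Annals of Mathematics* 102: 159–182, 1975.

[4] E. Carrizosa and J. Fliege: Generalized Goal Programming: Polynomial Methods and Applications. Preprint, January 8, 2001.

[5] Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary: Extended formulations, nonnegative factorizations, and randomized communication protocols. *Mathematical Programming* 153: 75–94, 2015.

[6] H. Fawzi: On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research* 46: 1479–1489, 2021.

[7] T. Figiel, W. B. Johnson and G. Schechtman: Factorizations of natural embeddings of $l_p^n$ into $L_r$. arXiv:math/9201202.

[8] P. W. Goldberg and M. R. Jerrum: Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18: 131–148, 1995.

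[9] Y. Gordon and D. R. Lewis: Absolutely summing operators and local unconditional structures. *Acta Mathematica* 133: 27–48, 1974.

[10] A. J. Hoffman: On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49: 263–265, 1952.

[11] B. S. Kashin: Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41: 334–351, 1977.

[12] R. Latała and K. Oleszkiewicz: On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica* 109: 101–104, 1994.

[13] A. E. Litvak, M. Rudelson and N. Tomczak-Jaegermann: On approximation by projections of polytopes with few facets. *Israel Journal of Mathematics* 203: 141–160, 2014.

[14] G. Pisier: Some results on Banach spaces without local unconditional structure. *Compositio Mathematica* 37: 3–19, 1978.

[15] G. Pisier: *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

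[16] M. Rudelson: On the complexity of the set of unconditional convex bodies. arXiv:1410.0092.

[17] H. E. Warren: Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133: 167–178, 1968.

[18] M. Yannakakis: Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43: 441–466, 1991.
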